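# ON THE DUALITY GAP CREATED BY THE SWITCHINGS OF AN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear control system with a free right endpoint, controls in a box, and an objective quadratic in the state. Concavity of the Lagrangian is sufficient for global optimality. We study problems close to one that satisfies this condition strictly and has finitely many simple switchings. Arbitrarily small perturbations can destroy the condition, but the resulting duality gap is smaller than every power of the perturbation. We compute the gap, up to an exponentially small relative error, from an extremal problem with one variable for each switching.

Krivenkov ([1], Theorem 4) showed that an extremal of a control problem with quadratic data is globally optimal if the second differential $\zeta$ of its Lagrangian is nonpositive. We ask how much is lost when this condition just fails. The natural measure of the loss is the gap of the Lagrangian, or semidefinite, relaxation (see [2]). In finite dimensions, general estimates bound this gap by a fixed fraction of the oscillation of the objective (see [3]). If the condition holds strictly and the multipliers vary continuously, the gap remains zero under small perturbations ([4], Proposition 3.2).

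For a control with switchings the answer is different. Near a problem with $\zeta<0$ and simple switchings, one symmetric matrix decides whether the condition survives. If its largest eigenvalue $\lambda$ is positive, the gap has exact order $e^{-2/\lambda}$, and we find its full asymptotics (Theorems 1, 2 and 4). With the switching function held fixed, this is the generic way in which the condition fails (Theorem 3). We do not treat multiple zeros of the switching function, or terminal and phase constraints.

The proof rests on the observation that the relaxed problem has the structure of the Bardeen–Cooper–Schrieffer model of superconductivity [5], with the switching times as the Fermi surface. From the rigorous theory of that model [6, 7] we borrow the separation of a logarithmic singular part and a continuity argument for the extreme eigenvalue. Related threshold effects are known for Schrödinger operators in the plane [8]. The zero-temperature result of [7] concerns weak radial interactions with nonpositive Fourier transform. Here the kernel need not be small or of one sign, and $\lambda$ may be multiple. These cases are handled by matching primal and dual solutions constructed from a finite semidefinite problem.

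I. **Problem A.** Let $I\subset\mathbb R$ be a finite union of disjoint compact intervals. Find
$$\max\{J(u)=\langle\sigma,u\rangle+\tfrac12\langle u,Ku\rangle:\ u\in L^\infty(I),\ 1-u^2\ge0\}.$$
Here $\sigma\in C^{1,1}(I)$, and $K$ is an integral operator with a symmetric Lipschitz kernel that maps $L^\infty$ boundedly into $C^{1,1}$. The norm of $K$ is the sum of this operator norm and the Lipschitz norm of the kernel.

The maximum is attained because $K$ is compact. An optimal control $u^*$ equals $\operatorname{sign}s$ wherever its **switching function** $s=\sigma+Ku^*$ is nonzero.

**The gap.** With $u,v,\varepsilon\in L^\infty$, put
$$\mathcal L(u,\varepsilon)=J(u)+\int\varepsilon(1-u^2)\,dt,\qquad \Gamma=\inf_{\varepsilon\ge0}\sup_u\mathcal L(u,\varepsilon)-J(u^*),$$
$$\zeta(v)=\langle v,Kv\rangle-\int|s|v^2\,dt .$$
Direct calculation gives
$$\mathcal L(u^*+v,|s|/2)=J(u^*)+\tfrac12\zeta(v).\tag{1}$$
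Thus $\zeta\le0$ implies $\Gamma=0$.

**Assumptions.** We fix a reference problem, marked by the index $0$.

A$_1$. Its optimal control $u_0$ has a switching function $s_0$ with exactly $N\ge1$ zeros, all simple and interior to $I$.

A$_2$. $\zeta_0(v)<0$ for every nonzero $v\in L^\infty$.

We consider problems whose data $(\sigma,K)$ lie at a small distance $\nu$ from $(\sigma_0,K_0)$. Positive constants $c,C$ are uniform over these problems, and $\asymp$ denotes two-sided bounds with such constants. The sign $\preceq$ compares quadratic forms. Functions are identified with multiplication operators.

**Lemma 1.** *For small $\nu$ there is exactly one control $u=\operatorname{sign}(\sigma+Ku)$ in a fixed small $L^1$-neighborhood of $u_0$. It is the unique optimal control, and $\|s-s_0\|_{C^1}\le C\nu$.*

**Proof.** By (1) and A$_2$, the control $u_0$ is the unique optimum of the reference problem. Optimal controls therefore tend to $u_0$ weakly as $\nu\to0$, and hence in $L^1$, since $|u_0|=1$. For controls close to $u_0$ in $L^1$, the switching function is close to $s_0$ in $C^1$ and bounded in $C^{1,1}$. It thus has $N$ simple zeros $\tau_j$ near the zeros $\tau_j^0$.

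The matrix $(K_0(\tau_j^0,\tau_l^0))$ is negative semidefinite. To see this, apply A$_2$ to combinations of the functions of integral one that are proportional to $1/|t-\tau_j^0|$ on $r^2<|t-\tau_j^0|<r$. For these functions $\int|s_0|v^2=O(1/|\log r|)$ as $r\to0$.

Now take two such controls $u,\tilde u$, each equal to the sign of its switching function, for data at distance $\nu'$ from each other. Put $v=\tilde u-u$. This function is supported between corresponding zeros, so $\langle v,Kv\rangle\le o(1)\|v\|_1^2$ as the neighborhoods shrink. Consequently
$$c\|v\|_1^2\le\int(|s|+|\tilde s|)|v|\,dt=\langle\tilde s-s,v\rangle\le o(1)\|v\|_1^2+C\nu'\|v\|_1 .$$
Hence $\|v\|_1\le C\nu'$. Since $\|Kv\|_{C^1}\le C\|v\|_1$, the lemma follows. ∎

**The finite part.** Let $X=C^{1/3}(I)$, and let $Y$ be the closure of the finite measures in $X^*$. Interpolation gives $\|K(t,\cdot)-K(t',\cdot)\|_X\le C|t-t'|^{2/3}$. Thus $K$ maps $Y$ boundedly into $C^{2/3}$, and $K:Y\to X$ is compact and symmetric.

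Put $a_j=|\dot s(\tau_j)|$. Define $R:X\to\mathbb R^N$ by $(R\phi)_j=\sqrt{2/a_j}\,\phi(\tau_j)$, and let $R^*:\mathbb R^N\to Y$ be its transpose. For $\rho>0$ define $P=P_\rho:X\to Y$ by
$$\langle P\phi,g\rangle=\lim_{r\to0}\Big[\int_{I_r}\frac{\phi g}{|s|}\,dt-\sum_j\frac2{a_j}\phi(\tau_j)g(\tau_j)\log\frac{\rho}{2a_jr}\Big],\tag{2}$$
where $I_r=\{t\in I:\min_j|t-\tau_j|>r\}$. The bracket differs from its limit by $O(r^{1/3}\|\phi\|_X\|g\|_X)$. We note that
$$P_{\rho'}=P_\rho+\log(\rho/\rho')R^*R,\qquad P\phi=\phi/|s|\ \text{ if }R\phi=0.\tag{3}$$
Operators act on vector functions componentwise.

**Lemma 2.** *Fix $\rho$. Let $\phi$ take values in $\mathbb R^n$, $n\le N$, with $\|\phi\|_X\le\eta$ and $\eta$ small. Put*
$$b_j=|\phi(\tau_j)|,\qquad E=\sqrt{s^2+|\phi|^2},\qquad z=s/E-u^* .$$
*Let $m$ have the rows $m_j=\sqrt{2/a_j}\,\phi(\tau_j)\log(\rho/b_j)$, with $m_j=0$ if $b_j=0$. Then*
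$$\|\phi/E-P\phi-R^*m\|_Y+\|z\|_Y\le C\eta^{8/7},\tag{4}$$
$$\int\frac{(E-|s|)^2}{2E}\,dt=\sum_j\frac{b_j^2}{2a_j}+O(\eta^{15/7}).\tag{5}$$

**Proof.** Take $r=\eta^{6/7}$. On $I_r$ the functions
$$\phi/E-\phi/|s|,\qquad z,\qquad (E-|s|)^2/2E$$
are bounded in modulus by $\eta^3/|s|^3$, $\eta^2/s^2$ and $\eta^4/|s|^3$, respectively. Their $L^1$-norms there are $O(\eta^3/r^2)$, $O(\eta^2/r)$ and $O(\eta^4/r^2)$.

For $x=t-\tau_j$ with $|x|\le r$, replace $(s,\phi)$ by the model vector $(\dot s(\tau_j)x,\phi(\tau_j))$. The two differ by $O(x^2+\eta|x|^{1/3})$, and the model has length $E_j\ge a_j|x|$. The unit vector $(s,\phi)/E$ therefore changes by $O(r^2+\eta r^{1/3})$ in $L^1$. The integrand in (5) is a Lipschitz function of $(s,\phi)$, so its integral changes by $O(r^3+\eta r^{4/3})$.

The models of $\phi/E$ and $z$ are $O(\eta/|x|)$. Replacing a test function $g$ by $g(\tau_j)$ thus costs $O(\eta r^{1/3}\|g\|_X)$. The model of $z$ is odd and has integral zero. For $b_j>0$, the substitution $a_jx=b_j\sinh\theta$ gives
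$$\int_{-r}^r\frac{\phi(\tau_j)}{E_j}dx=\frac{2\phi(\tau_j)}{a_j}\log\frac{2a_jr}{b_j}+O\Big(\frac{\eta^3}{r^2}\Big),$$
$$\int_{-r}^r\frac{(E_j-a_j|x|)^2}{2E_j}dx=\frac{b_j^2}{2a_j}+O\Big(\frac{\eta^4}{r^2}\Big).$$
Both integrals vanish if $b_j=0$. Adding the contributions and using (2), we obtain (4) and (5). ∎

Apply (4) to a positive scalar function $b$ with $\|b\|_X\le\eta$, and divide the test functions by $b$. For $E=\sqrt{s^2+b^2}$ and $L=\operatorname{diag}\log(\rho/b(\tau_j))$ this yields
$$\|1/E-P-R^*LR\|_{X\to Y}\le C\eta^{8/7}\|1/b\|_X.\tag{6}$$
By Lemma 1, $\|R-R_0\|\le C\nu^{1/3}$. Taking the constant $b=\nu^{1/3}$ in (6) for the given and the reference problems, we get
$$\|P-P_0\|_{X\to Y}\le C\nu^{1/21}.\tag{7}$$

**The switching matrix.** If $1-KP$ is invertible on $X$, put
$$W=(1-KP)^{-1}K,\qquad T=RWR^* .$$
For $\mu\in Y$ we have $K(\mu+PW\mu)=W\mu$. Writing $g=\chi-KP\chi$ and using the symmetry of $K$ and $P$, we find
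$$\langle\mu+PW\mu,g\rangle=\langle\mu,(1-KP)^{-1}g\rangle.\tag{8}$$
Taking $g\in KY$ shows that $W$ is symmetric. Hence so is the $N\times N$ matrix $T$.

Call $\rho$ **suitable** if $1-K_0P_0$ is invertible and $T_0\preceq0$.

**Lemma 3.** *Every sufficiently small $\rho>0$ is suitable.*

**Proof.** We omit the index $0$. By the Fredholm alternative, invertibility fails exactly when $\phi=KP_\rho\phi$ for some $\phi\ne0$. Such a $\phi$ has $R\phi\ne0$. Otherwise $v=\phi/|s|$ would be integrable, $\phi=Kv$ would be Lipschitz, and $v$ would be bounded with $\zeta(v)=0$, contrary to A$_2$.

If $\phi,\phi'$ correspond to distinct values $\rho,\rho'$, symmetry gives $\langle P_\rho\phi,\phi'\rangle=\langle P_{\rho'}\phi,\phi'\rangle$. By (3), $R\phi\cdot R\phi'=0$. So there are at most $N$ exceptional values.

Let $\rho$ be smaller than all of them. If $Tm=\lambda m$ with $\lambda>0$ and $m\ne0$, then $\phi=WR^*m$ is nonzero and satisfies
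$$\phi=K(P_\rho+\lambda^{-1}R^*R)\phi .$$
By (3), the smaller value $\rho e^{-1/\lambda}$ is exceptional, a contradiction. ∎

Fix a suitable $\rho$. By (7), for small $\nu$ the operators $(1-KP)^{-1}$ and $W$ are uniformly bounded. The largest eigenvalue $\lambda$ of $T$ satisfies $\lambda\le C\nu^{1/21}$.

**Theorem 1.** *Under assumptions A$_1$ and A$_2$, the following hold for all sufficiently small $\nu$.*

*a) If $\lambda\le0$, then $\zeta\le0$ and $\Gamma=0$.*

*b) If $\lambda>0$, then the condition $\zeta\le0$ fails and $\Gamma=\mathcal E\,\big(1+O(\mathcal E^{1/60})\big)$, where*
$$\mathcal E=\min\Big\{\sum_{j=1}^N\frac{\rho^2}{2a_j}\,e^{-2/d_j}:\ d_j\ge0,\ \operatorname{diag}(d_1,\dots,d_N)\succeq T\Big\}\tag{9}$$
*and $e^{-2/0}=0$. Moreover, $\Gamma\asymp e^{-2/\lambda}$.*

*In particular, $\Gamma=O(\nu^k)$ for every $k$.*

**Proof.** Let $\lambda>0$. The point $d=(\lambda,\dots,\lambda)$ is feasible in (9), and every feasible point has $\max d_j\ge\lambda$. For small $\lambda$ the corresponding sublevel set is compact. So the minimum is attained and $\mathcal E\asymp e^{-2/\lambda}$. For a minimizer put
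$$D=\operatorname{diag}d,\qquad b_j=\rho e^{-1/d_j},\qquad \Delta=\max_j b_j .$$
Then $\mathcal E=\sum b_j^2/2a_j\asymp\Delta^2$. If $\lambda\le0$, put $D=0$ and $b_j=\Delta=0$.

*Lower bound for $\lambda>0$.* If $\sup_u\mathcal L(u,\varepsilon)$ is finite, then $K\preceq2\varepsilon$. Hence for every scalar function $u$ and vector function $w$ with $u^2+|w|^2\le1$,
$$\Gamma\ge J(u)+\tfrac12\langle w,Kw\rangle-J(u^*).\tag{10}$$

The constraints in (9) are convex and strictly feasible, and the objective is $C^1$. The multiplier rule therefore gives a matrix $Z\succeq0$ with
$$(D-T)Z=0,\qquad Z_{jj}=b_j^2/(a_jd_j^2).$$
When $d_j=0$, the last expression means zero. Indeed, the partial derivative of the objective then vanishes, and it is the sum of $Z_{jj}$ and the nonnegative multiplier of $d_j\ge0$.

Put $m=(2Z)^{1/2}$ and $\phi=WR^*m$. Then $R\phi=Tm=Dm$. It follows that $|\phi(\tau_j)|=b_j$ and that $m$ is the matrix associated with $\phi$ in Lemma 2. Both $|m|$ and $\|\phi\|_X$ are at most $\eta=C\Delta\log(1/\Delta)$.

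Take $u=s/E$ and $w=\phi/E$, with $E=\sqrt{s^2+|\phi|^2}$. Since $\phi=K(P\phi+R^*m)$, estimate (4) gives $\|Kw-\phi\|_X\le C\eta^{8/7}$ and $\|w\|_Y\le C\eta$. The right side of (10) equals
$$\int\frac{(E-|s|)^2}{2E}\,dt+\tfrac12\langle z,Kz\rangle+\tfrac12\langle w,Kw-\phi\rangle=\mathcal E+O(\eta^{15/7}).\tag{11}$$

*Construction of a multiplier.* Now let $\lambda$ have either sign, and put $\alpha=1/30$. Fix a smooth nonnegative partition of unity $\chi_j$ with $\chi_j=1$ near $\tau_j^0$. Let $\xi_1$ be a small constant, to be chosen below. For $\xi>0$ with $\Delta^{1+\alpha}\le\xi\le\xi_1$, set
$$b=\xi+\sum b_j\chi_j,\qquad E=\sqrt{s^2+b^2},\qquad\beta=\Delta+\xi .$$
Then $\xi\ge c\beta^{1+\alpha}$, $\|b\|_X\le C\beta$ and $\|1/b\|_X\le C\beta^{-1-2\alpha}$. By (6),
$$1/E=P+R^*LR+Q,\qquad\|Q\|_{X\to Y}\le C\beta^{1/7-2\alpha}.$$
The function $1/\log(\rho/x)$ is increasing and concave for small $x$, and it equals $d_j$ at $x=b_j$. Therefore
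$$L^{-1}-T\succeq L^{-1}-D\succeq\frac{\xi}{\beta\log^2(\rho/\beta)}\succeq c\beta^{2\alpha}.$$

For an arbitrary scalar $\phi\in X$, put $g=\phi-K(\phi/E)$ and $m=LR\phi$. Then
$$\phi=WR^*m+g_1,\qquad g_1=WQ\phi+(1-KP)^{-1}g .$$
Applying $R$ gives $(L^{-1}-T)m=Rg_1$. Hence
$$\|\phi\|_X\le C\beta^{1/7-4\alpha}\|\phi\|_X+C\beta^{-2\alpha}\|g\|_X .$$
Since $4\alpha<1/7$, we can choose $\xi_1$ so that the first term is absorbed whenever $\beta\le2\xi_1$. We then restrict $\nu$ so that $\Delta\le\xi_1$. This proves
$$\|\phi\|_X\le C\beta^{-2\alpha}\|\phi-K(\phi/E)\|_X.\tag{12}$$

The compact self-adjoint operator $E^{-1/2}KE^{-1/2}$ on $L^2$ depends continuously on $\xi$. It never has the eigenvalue $1$. Indeed, an eigenfunction multiplied by $E^{1/2}$ would be a nonzero solution in $X$ of $\phi=K(\phi/E)$, which (12) excludes.

At $\xi=\xi_1$ and for small $\nu$, we have $E\ge|s_0|+c(\xi_1)$. Since $K_0\preceq|s_0|$, the spectrum then lies below $1$ once $\nu$ is small enough. By continuity it lies below $1$ for all the indicated $\xi$. Thus $E-K$ is positive definite.

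If $\lambda\le0$, we may let $\xi\to0$ and obtain $K\preceq|s|$. This proves a).

*Upper bound for $\lambda>0$.* Take $\xi=\Delta^{1+\alpha}$ and $z=s/E-u^*$. Then
$$\mathcal L(u^*+v,E/2)-J(u^*)=\langle Ez,v\rangle-\tfrac12\langle v,(E-K)v\rangle.\tag{13}$$
The maximum is attained at $v=z+\phi/E$, where $\phi=Kv$ satisfies $\phi-K(\phi/E)=Kz$. Its value is $\frac12\int Ez^2\,dt+\frac12\langle z,\phi\rangle$. Lemma 2, applied to $b$, and (12) give
$$\Gamma\le\sum_j\frac{(b_j+\xi)^2}{2a_j}+C\beta^{15/7}+C\beta^{16/7-2\alpha}\le\mathcal E+C\Delta^{2+\alpha}.$$
Together with (11), this is the formula in b). Since $\Gamma>0$, identity (1) shows that $\zeta\le0$ fails. The last assertion follows from $\lambda\le C\nu^{1/21}$. ∎

II. We pass to the control problem.

**Problem B.** Maximize
$$G(x(t_2))+\int_{t_1}^{t_2}F(t,x)\,dt$$
subject to
$$\dot x=A(t)x+B(t)u,\qquad x(t_1)=x^1,\qquad 1-u_i^2\ge0 .$$
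Here $G$ and $F$ are polynomials of degree at most two in $x$, and all coefficients are $C^2$ in $t$. The problem belongs to the class of [1] once the integral is taken as a phase coordinate. The gap $\Gamma$ is formed by assigning multipliers to the inequalities and retaining the differential equation.

Let $\psi$ be the adjoint row vector along an optimal trajectory:
$$\dot\psi=-\psi A-F_x,\qquad\psi(t_2)=G_x .$$
We assume the following of a reference problem.

B$_1$. The components of $\psi B$ have, in all, $N\ge1$ zeros on $[t_1,t_2]$, and these are simple and interior. Different components may vanish simultaneously.

B$_2$. The second differential of the Lagrangian is negative on all nonzero bounded variations satisfying $\dot y=Ay+Bv$, $y(t_1)=0$.

**Theorem 2.** *Under B$_1$ and B$_2$, Theorem 1 holds for all problems B with sufficiently close coefficients and initial point. The distance $\nu$ may be measured in the $C^2$-norm of the coefficients and the Euclidean norm of $x^1$. If $\lambda>0$, the optimal solution admits no multipliers satisfying the sufficient condition of [1].*

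**Proof.** Let $I$ consist of one copy of $[t_1,t_2]$ for each control coordinate. Let $\Phi$ be a fundamental matrix of $A$. Eliminating $x$ gives Problem A, up to an additive constant, with $s=\psi B$ and
$$K(t,t')=(\Phi^{-1}B)(t)^{\mathsf T}\Big[\Phi(t_2)^{\mathsf T}G_{xx}\Phi(t_2)+\int_{\max(t,t')}^{t_2}\Phi^{\mathsf T}F_{xx}\Phi\,dr\Big](\Phi^{-1}B)(t').$$
This kernel is Lipschitz. For bounded $v$ the variation $y$ is Lipschitz, so the variation of $\psi$, and with it $Kv$, belongs to $C^{1,1}$. The same is true of $\sigma$. The data $(\sigma,K)$ depend on the coefficients and on $x^1$ in a locally Lipschitz way.

The stationarity conditions of [1] determine $\psi$ and force $\varepsilon_i=|(\psi B)_i|/2$. On variations satisfying the differential equation, the second differential in [1] is then our $\zeta$. Thus B$_1$, B$_2$ are A$_1$, A$_2$. If $\lambda>0$, the sufficient condition already fails on these variations. ∎

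III. We next describe geometrically where the sufficient condition ceases to hold. Fix $s\in C^{1,1}(I)$ with zeros as in A$_1$, and put $u_0=\operatorname{sign}s$. To each kernel $K$ attach Problem A with $\sigma=s-Ku_0$, so that $u_0$ is an extremal with switching function $s$. The kernels for which $\zeta\le0$ form a closed convex set $\mathcal C$. By (1), $u_0$ is optimal for all of them.

**Theorem 3.** *The kernels satisfying A$_2$ form a relatively open dense subset of the boundary of $\mathcal C$. In a neighborhood of each such kernel, every $K\notin\mathcal C$ satisfies*
$$\exp\Big(-\frac{C}{\operatorname{dist}(K,\mathcal C)}\Big)\le\Gamma\le\exp\Big(-\frac{c}{\operatorname{dist}(K,\mathcal C)}\Big).$$

**Proof.** A kernel in $\mathcal C$ violates A$_2$ exactly when it has a null vector, that is, a bounded $v\ne0$ with $Kv=|s|v$. In that case $\phi=|s|v$ solves $\phi=KP\phi$ for every $\rho$. Lemma 3 and the openness of invertibility show that A$_2$ is an open condition in $\mathcal C$.

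For a kernel satisfying A$_2$ and a suitable $\rho$, put $H=R(1-KP)^{-1}$. This operator has two properties.

First, it maps the smooth functions onto $\mathbb R^N$. Indeed, $H(1-KP)\chi_j=R\chi_j$, and the functions $(1-KP)\chi_j\in C^{2/3}$ are limits in $X$ of smooth functions.

Second, if $g=(|s|-K)v\in X$ with $v$ bounded, then $Hg=0$. Indeed, $\phi=|s|v=g+Kv$ belongs to $X$ and satisfies $R\phi=0$ and $(1-KP)\phi=g$.

To prove density, let $K\in\partial\mathcal C$ have a null vector $v_0$. For $0<\theta<1$, the kernel $K'=(1-\theta)K$ satisfies A$_2$. Let $H'$ be its operator. Choose a smooth $g$ with $\langle g,v_0\rangle\ge1$ and $H'g\ne0$. Its $C^2$-norm can be bounded independently of $\theta$, since we may perturb one fixed function arbitrarily little.

Testing with $v_0$ shows that the ray $K'+\kappa\,g\otimes g$, $\kappa\ge0$, leaves $\mathcal C$ at some $\kappa\le\theta\int|s|v_0^2\,dt$. Its last point in $\mathcal C$ is a boundary point within $O(\theta)$ of $K$. A null vector $v$ of that point would satisfy
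$$(|s|-K')v=\kappa\langle g,v\rangle g .$$
The coefficient of $g$ is nonzero, because $K'$ satisfies A$_2$. This contradicts $H'g\ne0$, and density follows.

Finally, take a boundary point satisfying A$_2$ as the reference kernel. By Lemma 1, $u_0$ remains optimal nearby. Thus $P$ and $R$ are fixed, and $T$ is a smooth function of $K$. By Theorem 1, $\mathcal C$ is locally the set $\{\lambda\le0\}$. Hence $\lambda\le C\operatorname{dist}(K,\mathcal C)$.

By (8), the derivative of $T$ in the direction $g\otimes g$ is $(Hg)(Hg)^{\mathsf T}$. Choose smooth $g_j$ for which the vectors $H_0g_j$ form the standard basis, and put $K_1=\sum g_j\otimes g_j$. Near the reference kernel, the derivative of $T$ along $K_1$ is at least half the identity. So $K-2\lambda K_1\in\mathcal C$ when $\lambda>0$, and $\operatorname{dist}(K,\mathcal C)\le C\lambda$. It remains to use $\Gamma\asymp e^{-2/\lambda}$. ∎

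IV. **The leading coefficient.** When the largest eigenvalue is separated from the others, problem (9) can be solved asymptotically.

**Theorem 4.** *Under A$_1$ and A$_2$, consider a sequence of problems with $\nu\to0$ and $\lambda>0$. If $N>1$, suppose that the second eigenvalue of $T$ satisfies $(\lambda-\lambda_2)/\lambda^2\to\infty$. Suppose also that the squared coordinates of a unit eigenvector $y$ belonging to $\lambda$ tend to $p_1,\dots,p_N$. Then*
$$\Gamma\sim\frac{\rho^2}{2}\,e^{-2/\lambda}\prod_{p_j>0}(a_j^0p_j)^{-p_j}.$$

**Proof.** Write $d_j=\lambda+\lambda^2x_j$, so that
$$e^{-2/d_j}=e^{-2/\lambda}\exp\frac{2x_j}{1+\lambda x_j}.$$
At a minimizer of (9), the bound $\mathcal E\le Ce^{-2/\lambda}$ gives $x_j\le C$. Feasibility gives $\sum y_j^2x_j\ge0$. Hence the $x_j$ with $p_j>0$ are bounded, and $\sum p_jx_j\ge-o(1)$. The weighted inequality between the arithmetic and geometric means yields
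$$\sum_{p_j>0}\frac{e^{2x_j}}{a_j^0}\ge(1-o(1))\prod_{p_j>0}(a_j^0p_j)^{-p_j}.$$

Conversely, every fixed $x$ with $\sum p_jx_j>0$ is eventually feasible. This is because $\lambda^{-2}(\lambda-T)$ vanishes on $y$ and tends to $+\infty$ on its orthogonal complement. The infimum of $\sum e^{2x_j}/a_j^0$ over such $x$ is the same product. Theorem 1 completes the proof. ∎

**Corollary 1.** *Let $J(u)=\langle\sigma_0,u\rangle+\kappa J_1(u)$, where the zeros of $\sigma_0$ are as in A$_1$ and $J_1$ is a functional of Problem A with kernel $K_1$. Let $\mu$ be the largest eigenvalue of*
$$M=\Big(2K_1(\tau_j^0,\tau_l^0)\big/\sqrt{a_j^0a_l^0}\,\Big)_{j,l}.$$
*For small $\kappa>0$:*

- *if $\mu<0$, then $\Gamma=0$;*
- *if $\mu=0$, then $\Gamma\le e^{-c/\kappa^2}$;*
- *if $\mu>0$, then $\Gamma\asymp e^{-2/(\kappa\mu)}$.*

*If $\mu>0$ is simple, with unit eigenvector $y$, then*
$$\Gamma\sim2\prod_{y_j\ne0}(a_j^0y_j^2)^{-y_j^2}\,\exp\Big(\frac{2\langle P_0\phi,\phi\rangle}{\mu^2}-\frac2{\kappa\mu_\kappa}\Big).$$
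*Here $\rho=2$, $\phi=K_1R_0^*y$, and $\mu_\kappa$ is the largest eigenvalue of the same matrix formed with the perturbed $\tau_j$ and $a_j$.*

**Proof.** For $K_0=0$, assumption A$_2$ holds and every $\rho$ is suitable. By Lemma 1, $RK_1R^*=M+O(\kappa)$. By (7),
$$T=\kappa RK_1R^*+\kappa^2R_0K_1P_0K_1R_0^*+o(\kappa^2).$$
Thus $\lambda=\kappa\mu+O(\kappa^2)$. For simple $\mu$, more precisely, $\lambda=\kappa\mu_\kappa+\kappa^2\langle P_0\phi,\phi\rangle+o(\kappa^2)$. Apply Theorems 1 and 4. ∎

In particular, one switching with $K_1(\tau_j^0,\tau_j^0)>0$ makes the gap positive for all small $\kappa>0$. The usual second-order test of local optimality, which varies the switching times (see [9]), asks here only that $\kappa\mu_\kappa<1$ and does not detect this.

**Corollary 2.** *On $[-1,1]$ let $\dot x_1=u$, $\dot x_2=tu$, $x(-1)=0$, $1-u^2\ge0$, and maximize the terminal value of*
$$G=x_2+\tfrac p2x_1^2+qx_1(x_2-1).$$
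*Near any point of the parabola $p+q^2=0$, the optimal control is $\operatorname{sign}t$. There $\Gamma=0$ for $p+q^2\le0$, whereas*
$$\Gamma\sim2\exp\Big(-\frac1{p+q^2}\Big)\qquad\text{as }p+q^2\downarrow0 .$$
*For $q=0$ and small $p>0$ one has exactly $\Gamma=2/(e^{1/p}-1)$.*

**Proof.** The control $\operatorname{sign}t$ has $s=t$, and $K=p+q(t+t')$. Put $y_1=\int v\,dt$ and $y_2=\int tv\,dt$. On the parabola,
$$\zeta(v)=-(qy_1-y_2)^2+y_2^2-\int|t|v^2\,dt .$$
This is nonpositive by the Cauchy–Schwarz inequality. Equality forces $v$ to be a multiple of $\operatorname{sign}t$, and then $v=0$. So A$_2$ holds, and Lemma 1 identifies the optimal control nearby.

For $\rho=2$, definition (2) gives $\langle P1,1\rangle=\langle P1,t\rangle=0$ and $\langle Pt,t\rangle=1$. The operator $KP$ has its range in the affine functions and sends $c_0+c_1t$ to $qc_1$. It is therefore nilpotent, and
$$WR^*1=\sqrt2\,(p+q^2+qt),\qquad T=2(p+q^2).$$
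Thus $\rho=2$ is suitable on the parabola, and Theorem 1 gives the asymptotics.

For $q=0$, take the constant $\phi=1/\sinh(1/(2p))$, which solves the classical gap equation $p\int dt/E=1$ of [5]. Then $K(\phi/E)=\phi$. Also $Kz=0$ by oddness, and $K\preceq E$ by the Cauchy–Schwarz inequality. The lower bound (11) and the maximum of (13) both equal
$$\int_{-1}^1\frac{(E-|t|)^2}{2E}\,dt=\frac2{e^{1/p}-1}.\qquad∎$$
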